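\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}

\title{\emph{nlKrylov} Methods at a Simple Singular Root:\\
A Short Proof of the Local Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short, self-contained proofs of the two local
convergence theorems of Werner, Wan and Mi\k{e}dlar for nonlinear Krylov
(\emph{nlKrylov}) methods. The harder theorem concerns a map $f$ with Lipschitz
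second derivative and a simple singular root: the null space of the Jacobian is
a line complementary to the range, and the second derivative is nondegenerate
along this line. If the Newton equations hold up to $\cO(\|f(x_j)\|^2)$ and the
iteration starts near the root in a narrow cone around the null space, then it
converges linearly with ratio $1/2$. Our proof uses the trapezoidal rule, a
scaling of the Jacobian and one contracting scalar. It needs no block
decomposition of the derivatives, no expansion of the inverse Jacobian and no
coupled recursion for the radius and the aperture of the cone.
\end{abstract}

\noindent\textbf{Key words.} nonlinear Krylov methods, inexact Newton methods,
singular Jacobian, local convergence

\smallskip
\noindent\textbf{MSC codes.} 65H10, 65B99

\section{Introduction}

Many iterative solvers for a nonlinear system $f(x)=0$, with
$f:\RR^n\to\RR^n$, can be studied through the defect $t_j$ that their steps
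leave in the Newton equation,
\begin{equation}\label{eq:step}
  J_f(x_j)(x_{j+1}-x_j)=-f(x_j)+t_j .
\end{equation}
Werner, Wan and Mi\k{e}dlar \cite{WWM} take this view of their \emph{nlKrylov}
family, which extends the nlTGCR method of \cite{He}, and obtain two
convergence theorems. The first treats a root $x^*$ at which the Jacobian is
invertible, and it reduces quickly to the theory of inexact Newton methods
\cite{DES}. The second carries most of the analysis in \cite{WWM}. It treats a
simple singular root (Assumption~\ref{ass:singular} below), defects with
$\|t_j\|\le c\|f(x_j)\|^2$, and initial guesses near $x^*$ in a narrow cone
around the null space of $J_f(x^*)$. It states that the null space component of
the error is asymptotically halved in each step, while the range component is
bounded by a multiple of the square of the previous error. The proof follows
Decker, Keller and Kelley \cite{DKK}. It splits the derivatives into blocks,
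quotes an asymptotic expansion of $J_f(x)^{-1}$, and runs an induction over a
sequence of shrinking cones.

\paragraph{Contributions and Outline.}
We prove the singular theorem, with all of its conclusions and no additional
hypothesis, from Taylor's formula and the continuity of matrix inversion. The
idea is to compare the new error with half of the \emph{whole} old error,
rather than with half of its null space component. By the trapezoidal rule, the
difference solves a linear system whose right-hand side lies in the range of
$J_f(x^*)$, up to a small remainder. For such right-hand sides the near
singularity of the Jacobian does no harm, so a norm bound can replace the
expansion of the inverse. The resulting estimates show that one scalar,
``distance plus angle'', contracts. The contribution is the proof: convergence
results of this type are known in greater generality \cite{IKS}.
Section~\ref{sec:background} recalls the methods.
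Section~\ref{sec:convergence} proves both theorems and then compares the
argument with earlier ones.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$J_f(x)$ for the Jacobian and $H_f(x)(\cdot,\cdot)$ for the second derivative.
A root $x^*$ of $f$ is fixed throughout, and $J:=J_f(x^*)$, $H:=H_f(x^*)$. For
a point $x$ we put $e:=x-x^*$ and $h:=\|e\|$, and likewise $e_j:=x_j-x^*$ and
$h_j:=\|e_j\|$.

\section{Background}\label{sec:background}

An \emph{nlKrylov} method \cite[Algorithm~3]{WWM} stores a matrix $P_j$ of
search directions and a matrix $V_j$ with orthonormal columns that approximates
$J_f(x_j)P_j$. Its update is
\[
  x_{j+1}=x_j+P_jy_j,\qquad y_j=-V_j^Tf(x_j).
\]
The members of the family, such as nlGCR, nlGMRESR, nlGCRO and nlLGMRES, differ
in the inner solver that supplies new directions. In terms of the error matrix
$W_j:=J_f(x_j)P_j-V_j$, each of them satisfies \eqref{eq:step} with
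\begin{equation}\label{eq:defect}
  t_j=W_jy_j+\bigl(f(x_j)+V_jy_j\bigr).
\end{equation}
Nothing else about the methods will be used. As in \cite{WWM}, statements about
limits refer to runs that neither stop nor break down. For a finite run, the
estimates below hold for the steps that are carried out.

\section{Convergence analysis of nlKrylov methods}\label{sec:convergence}

We first dispose of the regular case and then turn to the main result.

\subsection{Problems with nonsingular Jacobian}

The hypothesis of \cite{WWM} on the subspaces can be written as follows.

\begin{assumption}\label{ass:regular}
There is a constant $c\in(0,1)$ such that
$\|W_jy_j\|+\|f(x_j)+V_jy_j\|\le c\|f(x_j)\|$ for all $j$.
\end{assumption}

\begin{theorem}[{\cite[Section~5.1]{WWM}}]\label{thm:regular}
Suppose that $f$ is $C^1$ near $x^*$, that $J$ is invertible, and that
Assumption~\ref{ass:regular} holds. Then the nlKrylov iterates converge to
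$x^*$ for every $x_0$ in a neighborhood of $x^*$.
\end{theorem}

\begin{proof}
The triangle inequality in \eqref{eq:defect} gives $\|t_j\|\le c\|f(x_j)\|$.
The rest is the argument of Dembo, Eisenstat and Steihaug \cite{DES}. Choose
$\omega\in(0,1)$ with $q:=(c+3\omega)/(1-\omega)<1$, and an ellipsoid
$B=\{x:\|Je\|<\rho\}$ on which $\|(J_f(x)-J)J^{-1}\|\le\omega$. Integration
along the segment from $x^*$ to $x$ gives $\|f(x)-Je\|\le\omega\|Je\|$ on $B$.
For $x_j\in B$, equation \eqref{eq:step} now yields
\[
  (1-\omega)\|Je_{j+1}\|\le\|J_f(x_j)e_{j+1}\|
  =\|t_j+J_f(x_j)e_j-f(x_j)\|
  \le\bigl(c(1+\omega)+2\omega\bigr)\|Je_j\|.
\]
Hence $\|Je_{j+1}\|\le q\|Je_j\|$, so the iterates stay in $B$ and converge to
$x^*$.
\end{proof}

\subsection{Problems with singular Jacobian}

Convergence of Newton's method with ratio $1/2$ in a cone around the null space
goes back to Reddien \cite{Red}, and was developed in \cite{DK,DKK}. Griewank
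\cite{Gri} found larger, starlike domains of convergence. Inexact steps were
treated by Kelley and Xue \cite{KX}, and a general class of perturbed steps by
Izmailov, Kurennoy and Solodov \cite{IKS}. The smoothness requirements were
lowered in \cite{OW,FIJ}. We work in the setting of \cite{WWM}.

\begin{assumption}\label{ass:singular}
The map $f$ has a Lipschitz continuous second derivative near $x^*$. The null
space $\cN$ of $J$ is spanned by a unit vector $\phi$, and
$\RR^n=\cN\oplus\cX$, where $\cX$ is the range of $J$. With $P_\cN$ and
$P_\cX=I-P_\cN$ the projections of this splitting,
\[
  P_\cN H(\phi,\phi)\neq0 .
\]
\end{assumption}

Note that $P_\cN J=0$, that $J=JP_\cX$, and that $J$ is injective on $\cX$.
Initial guesses are taken from the truncated cone
\[
  W(\rho,\gamma):=\bigl\{x\in\RR^n:\ 0<\|e\|\le\rho,\ \
  \|P_\cX e\|\le\gamma\|P_\cN e\|\bigr\}.
\]
For $x\ne x^*$, we measure the distance to the root and the angle to $\cN$ by
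the single number
\begin{equation}\label{eq:delta}
  \delta=\delta(x):=h+\frac{\|P_\cX e\|}{h},
  \qquad\text{so that}\qquad h\le\delta,\quad\|P_\cX e\|\le\delta h .
\end{equation}
On $W(\rho,\gamma)$ we have $\delta\le\rho+\gamma\|P_\cN\|$. Below, $\cO(a)$
denotes a term of norm at most $Ca$ for all $x$ with $\delta(x)$ below a fixed
threshold. The threshold depends only on $f$, and $C$ depends only on $f$ and
on the constant $c$ of Theorem~\ref{thm:singular}. Smoothness enters only
through Taylor's formulas
\begin{equation}\label{eq:taylor}
  f(x)=Je+\tfrac12H(e,e)+\cO(h^3),\qquad J_f(x)=J+H(e,\cdot)+\cO(h^2).
\end{equation}

\begin{lemma}\label{lem:scaled}
Under Assumption~\ref{ass:singular} there is $\varepsilon_0\in(0,1)$ such that
the matrices
\[
  M(x):=\bigl(I+h^{-1}P_\cN\bigr)J_f(x),\qquad
  x\neq x^*,\quad\delta(x)\le\varepsilon_0,
\]
are invertible, with uniformly bounded inverses. In particular, $J_f(x)$ is
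invertible at these points.
\end{lemma}

\begin{proof}
The two constant matrices $M_\pm:=J\pm P_\cN H(\phi,\cdot)$ are invertible.
Indeed, if $M_\pm z=0$, then $Jz\in\cX$ and $P_\cN H(\phi,z)\in\cN$ both
vanish. The first fact gives $z=s\phi$, and the second gives $s=0$.

The unit vector $e/h$ is within $\delta$ of $P_\cN e/h$, a multiple of $\phi$,
and hence within $2\delta$ of $\phi$ or of $-\phi$. With the corresponding
sign, \eqref{eq:taylor} and $P_\cN J=0$ give
\[
  M(x)=J+P_\cN H(e/h,\cdot)+\cO(h)=M_\pm+\cO(\delta).
\]
The claim follows because inversion is continuous at $M_+$ and at $M_-$.
\end{proof}

\begin{theorem}[{\cite[Section~5.2]{WWM}}]\label{thm:singular}
Let Assumption~\ref{ass:singular} hold and let $c\ge0$. There are
$\varepsilon,K>0$ such that the following is true whenever $\rho,\gamma>0$ and
$\rho+\gamma\|P_\cN\|\le\varepsilon$. The Jacobian is invertible on
$W(\rho,\gamma)$. If $x_0\in W(\rho,\gamma)$ and $\{x_j\}_j$ is a sequence of
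nlKrylov iterates, or any other sequence, whose defects in \eqref{eq:step}
satisfy $\|t_j\|\le c\|f(x_j)\|^2$ for all $j$, then $x_j\to x^*$ and
\begin{equation}\label{eq:claims}
  \|P_\cX e_{j+1}\|\le K\|e_j\|^2\quad(j\ge0),\qquad
  \lim_{j\to\infty}\frac{\|P_\cN e_{j+1}\|}{\|P_\cN e_j\|}=\frac12 .
\end{equation}
\end{theorem}

\begin{remark}
The statement in \cite{WWM} also asks that $P_\cN H(P_\cN e,\cdot)$ be
invertible on $\cN$ whenever $P_\cN e\ne0$. This follows from
Assumption~\ref{ass:singular}, because $\dim\cN=1$, so we have omitted it.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
\emph{One step.} Let $x=x_j\neq x^*$ satisfy
$\delta=\delta_j:=\delta(x_j)\le\varepsilon_0$. Eliminating $H$ from
\eqref{eq:taylor} gives the trapezoidal rule
\begin{equation}\label{eq:trapezoid}
  f(x)=\tfrac12\bigl(J+J_f(x)\bigr)e+\cO(h^3).
\end{equation}
By \eqref{eq:delta}, both $Je=JP_\cX e$ and $f(x)=Je+\cO(h^2)$ are
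$\cO(\delta h)$. Thus $t_j$ is $\cO(\delta h^2)$, and so is the remainder in
\eqref{eq:trapezoid}. Put $d:=e_{j+1}-\frac12e$. By \eqref{eq:step} and
\eqref{eq:trapezoid},
\begin{equation}\label{eq:key}
  J_f(x)d=\tfrac12J_f(x)e-f(x)+t_j=-\tfrac12Je+\cO(\delta h^2).
\end{equation}
We use this identity twice. First, multiply it by $I+h^{-1}P_\cN$, which leaves
$Je$ unchanged. This gives $M(x)d=\cO(\delta h)$, and so $d=\cO(\delta h)$ by
Lemma~\ref{lem:scaled}. Second, rearrange it as
\[
  Je_{j+1}=Jd+\tfrac12Je=\bigl(J-J_f(x)\bigr)d+\cO(\delta h^2)
  =\cO(\delta h^2).
\]
Since $J=JP_\cX$ and $J$ is injective on $\cX$, also
$P_\cX e_{j+1}=\cO(\delta h^2)$. We have found a constant $K>0$, depending only
on $f$ and $c$, such that $\delta_j\le\varepsilon_0$ implies
\begin{equation}\label{eq:onestep}
  \bigl\|e_{j+1}-\tfrac12e_j\bigr\|\le K\delta_jh_j,\qquad
  \|P_\cX e_{j+1}\|\le K\delta_jh_j^2 .
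\end{equation}

\emph{Iteration.} Set $\varepsilon:=\min\{\varepsilon_0,1/(10K)\}$. If
$\delta_j\le\varepsilon$, then \eqref{eq:onestep} gives
$0.4\,h_j\le h_{j+1}\le0.6\,h_j$. Therefore $x_{j+1}\neq x^*$ and
\begin{equation}\label{eq:contract}
  \delta_{j+1}\le0.6\,h_j+\frac{0.1\,h_j^2}{0.4\,h_j}
  =0.85\,h_j\le0.85\,\delta_j .
\end{equation}
On $W(\rho,\gamma)$ we have $\delta\le\varepsilon$. So the Jacobian is
invertible there by Lemma~\ref{lem:scaled}, and
$\delta_j\le0.85^{\,j}\varepsilon<1$ for all $j$ by \eqref{eq:contract}. Hence
$x_j\to x^*$, and \eqref{eq:onestep} gives both the first claim in
\eqref{eq:claims} and $h_{j+1}/h_j\to\frac12$. Finally,
$\bigl|\,\|P_\cN e_j\|-h_j\bigr|\le\delta_jh_j$ shows that $P_\cN e_j\ne0$ and
$\|P_\cN e_j\|/h_j\to1$, which gives the second claim.
\end{proof}

\begin{remark}\label{rem:cubic}
The proof yields slightly more than \eqref{eq:claims}. Every $J_f(x_j)$ is
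invertible, since $\delta_j\le\varepsilon_0$. Moreover, for $j\ge1$ we have
$\delta_j\le h_{j-1}\le\frac52h_j$, so that \eqref{eq:onestep} becomes
\[
  \|P_\cX e_{j+1}\|\le\tfrac52K\|e_j\|^3\qquad(j\ge1).
\]
\end{remark}

A small example illustrates these estimates. The map
\begin{equation}\label{eq:example}
  f(u,v)=\begin{bmatrix}u+v^3\\v^2\end{bmatrix}
\end{equation}
satisfies Assumption~\ref{ass:singular} at $x^*=0$, where $\cN$ is the $v$-axis
and $\cX$ is the $u$-axis. For $v_j\ne0$, a step with $t_j=0$ gives
$u_{j+1}=v_j^3/2$ and $v_{j+1}=v_j/2$. Hence the exponent $3$ in
Remark~\ref{rem:cubic} cannot be raised for the class of sequences in
Theorem~\ref{thm:singular}.

\subsection{Comparing the proof with existing ones}

Two earlier arguments are closest to ours. The first is that of \cite{DK,DKK},
which is adapted in \cite{WWM} and also underlies the analysis of
Newton--Anderson methods in \cite{DP}. It rests on the expansion
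\begin{equation}\label{eq:inverse}
  J_f(x)^{-1}=P_\cN D_1(x)^{-1}P_\cN+\cO(1),\qquad
  D_1(x)=P_\cN H(e,\cdot)\big|_{\cN},
\end{equation}
which requires a block elimination and is quoted without proof in \cite{WWM}.
The expansion is multiplied against the four blocks of the quadratic Taylor
term. The leading term $\frac12P_\cN e$ of the new error appears when
$D_1(x)^{-1}$ cancels one of these blocks. Two coupled sequences
$\rho_j,\gamma_j$ then keep the iterates inside cones $W(\rho_j,\gamma_j)$.

The second is \cite[Lemma~1 and Theorem~1]{IKS}; see \cite[Section~2]{Dal} for
a summary. It allows null spaces of any dimension and perturbed Jacobians,
which we do not treat. Its conditions on the defect are met when
$t_j=\cO(\delta_jh_j^2)$, so it already covers the substance of
Theorem~\ref{thm:singular}. It also solves the Newton equation component by
component to extract the leading term $\frac12P_\cN e$, and then controls the
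length and the direction of the error separately.

In our proof, the factor $\frac12$ comes from \eqref{eq:trapezoid} before
anything is inverted, and the second derivative does not occur in
\eqref{eq:key}. No cancellation is left to exhibit. This is why the boundedness
in Lemma~\ref{lem:scaled} suffices, and why \eqref{eq:inverse} is neither used
nor derived. Table~\ref{tab:compare} summarizes the differences.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & Proof in \cite{WWM}, after \cite{DKK} & Present proof\\
\hline\hline
Inverse Jacobian & expansion \eqref{eq:inverse} & $M(x)=M_\pm+\cO(\delta)$\\
\hline
Quadratic term & split into four blocks & eliminated by \eqref{eq:trapezoid}\\
\hline
New error & product of two expansions & identity \eqref{eq:key}, used twice\\
\hline
Induction & coupled recursion for $\rho_j,\gamma_j$
          & $\delta_{j+1}\le0.85\,\delta_j$\\
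\hline
\end{tabular}
\caption{The steps in two proofs of Theorem~\ref{thm:singular}.}
\label{tab:compare}
\end{table}

The individual tools are classical. Invertibility of $M_+$ is the standard
condition of $2$-regularity in the direction $\phi$ \cite{IKS}, and $M_+$ is
known as the $2$-factor operator \cite{BBLPT}. The scaling in
Lemma~\ref{lem:scaled} expresses the fact that $P_\cN J_f(x)$ vanishes to first
order at $x^*$, which is also the basis of the inverse expansions in
\cite{DKK,Gri}. Quadrature rules have long been used to design variants of
Newton's method; see \cite{GL} and the references there.

\begin{remark}
The proof in \cite{WWM} bounds the defect through the inequality
$\|f(x)\|\le K\|P_\cX e\|$. This inequality lacks a term of order $h^2$, as the
points $(0,v)$ in \eqref{eq:example} show. The estimate $f(x)=\cO(\delta h)$
used above includes that term, so the theorem itself is unaffected.
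\end{remark}

\section{Conclusion and future work}

We have derived both convergence theorems of \cite{WWM}, under their original
hypotheses, from elementary calculus and linear algebra. In the singular case,
the analysis reduces to the identity \eqref{eq:key} and the contraction
\eqref{eq:contract}. As in \cite{WWM}, the bounds on $t_j$ are assumed, and we
have not verified them for any particular inner solver. It would be useful to
know which solvers and truncation windows guarantee $t_j=\cO(\delta_jh_j^2)$,
since this is the only property of the defects that the singular proof uses.

\end{document}
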